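# Optimal path-time tails in roving server networks with feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how small scheduling can make the probability that a customer spends more than $x$ time units in a queueing network with one cyclically roving server. Arrivals are renewal processes, and service and switch-over times are light-tailed. Scheduling is non-preemptive, and routes and service times are not known in advance. For every fixed load close enough to one, we prove that the optimal probability is $\exp(-\theta x+\Theta(\log^2x))$ whenever the routing contains a loop through two or more queues. Here $\theta$ is the first-come first-served decay rate of the system without switch-over times. Without such a loop, the correction to $e^{-\theta x}$ is at most polynomial. For irreducible routing and the same loads, we determine the coefficient of $\log^2x$ explicitly and construct policies that approach it. If some arrival stream is random, we also determine the larger coefficient that applies when a single policy has to serve all thresholds.

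## 1 Introduction

This paper is about scheduling in a roving server network. One server moves cyclically along $N$ queues and needs a switch-over time for each move. A served customer either leaves or joins another queue at random. Sidi, Levy and Fuhrmann [14] found the queue lengths in this model, and Boon, Van der Mei and Winands [3] found the waiting times. In [4] the latter authors turn to the *path time*, the total time a customer spends in the network. They argue that the decisive quantity in applications is often the probability that it exceeds a given threshold. They conjecture its heavy-traffic distribution under gated and exhaustive service, building on the averaging principle of [7].

We ask how small this probability can be made for an arbitrary customer, when the server is free to decide whom to serve and when to move on. There are two competing effects. Short visits keep customers close to their order of arrival, but every cycle costs switch-over time. Long visits save that time, but rerouted customers are then overtaken by many others.

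Without switch-over times, much is known about tail-optimal scheduling. First-come first-served (FCFS) has the best decay rate in the light-tailed single-server queue [6, 16], and Stolyar [15] optimises decay rates of end-to-end delays in multiclass networks. In the M/G/1 queue the remaining freedom is a constant factor, which was improved in [10] and optimised for known job sizes by Yu and Scully [17]. With switch-over times, tail exponents have been studied for given disciplines [8], while work on optimisation has concentrated on average holding costs [2, 11, 13]. We know of no earlier determination of the optimal tail in a network with both switch-over times and feedback.

Our first contribution is the asymptotic formula

$$
\log \inf_{\pi}\mathbb P_\pi(\text{path time}>x)=-\theta x+(\kappa_1+o(1))\log^2x,\qquad x\to\infty,
$$

with an explicit constant $\kappa_1>0$. It holds for light-tailed networks with irreducible routing, under two explicit conditions that are met at every load close enough to one. The infimum runs over all non-anticipating, non-preemptive policies. Switch-over times therefore leave the FCFS exponent attainable, although gated and exhaustive service do not attain it. They do cost a factor that grows faster than every power of $x$. This is caused by feedback: without loops in the routing, the factor is at most polynomial.

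Our second contribution concerns policies that do not depend on $x$. Under the same assumptions, and if some arrival stream is random, the best coefficient for such policies is an explicit $\kappa_2>\kappa_1$. As the load $\rho$ tends to one, $\kappa_1$ has a finite limit and $\kappa_2$ grows like $1/(1-\rho)$.

The proofs use exponential change of measure [1] and effective service requirements in the sense of [12]. Our policies admit customers in groups, an idea that goes back to globally gated service [5]. Measuring a tail by an exponential cost follows [17]. None of the conjectures in [4] is used.

Section 2 describes the model. Section 3 states the results and defines the policies. Section 4 gives an example and Section 5 concludes. The main proofs are in the appendix.

## 2 Model and notation

There are $N\ge2$ queues $Q_1,\dots,Q_N$. For $i$ in a nonempty set $\mathcal I$, external customers arrive at $Q_i$ in a renewal process of rate $\lambda_i$. The interarrival times $A_i>0$ have finite second moments. A service at $Q_i$ takes time $B_i>0$. The customer then joins $Q_j$ with probability $p_{i,j}$ or leaves with probability $p_{i,0}$. The routing matrix has spectral radius less than one, and every queue can be reached from $\mathcal I$.

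The move from $Q_i$ to $Q_{i+1}$, with indices modulo $N$, takes time $R_i\ge0$. Put $R=\sum_iR_i$, assume $r=\mathbb E[R]>0$, and write $\psi(t)=\mathbb E[e^{tR}]$. All primitive variables are independent. For each $B_i$ and $R_i$, the set on which the moment generating function is finite is assumed to be open. This covers phase-type, Gamma and bounded distributions.

**Itineraries.** The *itinerary* of a customer is his sequence of queues and service times. Let $w$ be his total service time. A move from $Q_i$ to $Q_j$ is *backward* if $j<i$. Let $L$ be one plus his number of backward moves; this is the number of cycles he needs. We write $\mathbb E_i$ for a customer starting at $Q_i$, and assume $\rho=\sum_i\lambda_i\mathbb E_i[w]<1$.

A *loop* is a directed cycle of the routing graph through at least two distinct queues. If there is no loop, then $L\le N$. The routing is *irreducible* if every queue can be reached from every other.

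**Policies.** The system starts empty. Whenever the server is free, it may serve any customer at its current queue, move to the next queue, or wait. Services and moves are not interrupted. A policy $\pi$ may use the whole history and independent randomisation. It does not know future arrivals, service times, routing decisions or switch-over times.

Let $a_l$ be the arrival time of customer $l$. Let $T_l\le\infty$ be his path time, along whichever path he takes. He is *late* if $T_l>x$. With $\lambda=\sum_i\lambda_i$, define

$$
\bar F_\pi(x)=\limsup_{t\to\infty}\frac{\mathbb E\,\#\{l:a_l\le t,\ T_l>x\}}{\lambda t},\qquad \bar F_{\rm opt}(x)=\inf_\pi\bar F_\pi(x).
$$

For an ergodic policy, $\bar F_\pi$ is the steady-state tail of the path time.

**Two decay rates.** The first rate belongs to a single customer and does not depend on the load:

$$
\theta_0=\sup\{t:\mathbb E_i[e^{tw}\psi(t)^L]<\infty\text{ for all }i\}>0.
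$$

The second belongs to congestion. For $u\ge0$, define $\eta_i(u)$ by $\mathbb E[e^{-\eta_i(u)A_i}]=e^{-u}$, and put

$$
\Psi(t)=\sum_{i\in\mathcal I}\eta_i\big(\log\mathbb E_i[e^{tw}]\big)-t .
$$

This function is convex, with $\Psi(0)=0$ and $\Psi'(0)=\rho-1<0$. Our basic condition is

**(H1)** $\Psi$ has a zero $\theta\in(0,\theta_0)$.

This $\theta$ is the decay rate of the FCFS queue that serves each total requirement $w$ in one piece, with no switch-over times [9].

**The tilted network.** Assume (H1). The *effective work* of a customer at $Q_i$ is $v_i=\theta^{-1}\log\mathbb E_i[e^{\theta w}]$, and $v_0=0$. A star refers to the following change of measure:

- the law of $A_i$ is weighted by $e^{\theta v_i-\eta_i(\theta v_i)A_i}$;
- the law of an itinerary from $Q_i$ is weighted by $e^{\theta(w-v_i)}$.

The result is again a network of the same kind. Its arrival rates, mean service times and routing probabilities are

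$$
\lambda_i^*=\eta_i'(\theta v_i),\qquad b_i^*=\frac{\mathbb E[B_ie^{\theta B_i}]}{\mathbb E[e^{\theta B_i}]},\qquad p_{i,j}^*=\mathbb E[e^{\theta B_i}]\,p_{i,j}\,e^{\theta(v_j-v_i)} .
$$

Its load and its effective load are

$$
\rho^*=\sum_i\lambda_i^*\mathbb E_i^*[w],\qquad \nu=\sum_i\lambda_i^*v_i .
$$

Convexity of $\Psi$ gives $\rho^*=1+\Psi'(\theta)>1$, and convexity of $\log\mathbb E_i[e^{tw}]$ gives $\nu\le\rho^*$. Since $\eta_i(u)\le u\eta_i'(u)$, we have $\nu\ge1$, with equality only if all $A_i$ are deterministic. Two further conditions will be used:

**(H2)** $v_i-\sum_jp_{i,j}^*v_j>(\nu-1)b_i^*$ for every queue $i$.

**(H3)** $\lambda_i^*b_i^*>\rho^*-1$ for every $i\in\mathcal I$.

Proposition 3.6 shows that all three conditions hold at high loads.

**The feedback parameter.** Define $q$ by

$$
1/q=\sup\{\zeta:\mathbb E_i^*[\zeta^L]<\infty\text{ for all }i\}.
$$

Then $q\psi(\theta)<1$ by (H1), and $q>0$ exactly when there is a loop.

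To compute $q$ and $\theta_0$, let $\mathbf M(t,\zeta)$ be the $N\times N$ matrix with entries $\mathbb E[e^{tB_i}]p_{i,j}\zeta^{1\{j<i\}}$. Summing over paths shows that all $\mathbb E_i[e^{tw}\zeta^L]$ are finite exactly when all $\mathbb E[e^{tB_i}]$ are finite and the spectral radius $\operatorname{sp}\mathbf M(t,\zeta)$ is less than one. For irreducible routing, the spectral radius is continuous and strictly increasing in the entries, and it diverges when one of them does. Hence in that case

$$
\operatorname{sp}\mathbf M(\theta,1/q)=1,\qquad \operatorname{sp}\mathbf M(\theta_0,\psi(\theta_0))=1. \tag{2.1}
$$

## 3 Tail asymptotics

### 3.1 The optimal tail

For a network with a loop that satisfies (H1), put

$$
g=\rho^*-(\rho^*-\nu)\frac{\theta}{\theta_0}>1,\qquad h=1-(\nu-1)(\rho^*-1).
$$

**A prescribed threshold.**

**Theorem 3.1.** *Assume (H1) and that there is a loop. Then, as $x\to\infty$,*

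$$
\log\bar F_{\rm opt}(x)\le-\theta x+(\kappa_1+o(1))\log^2x,\qquad \kappa_1=\frac{\log\psi(\theta)}{2\log(1/q)\,\log g}.
$$

*If the routing is irreducible and (H2) holds, then equality holds.*

**One policy for all thresholds.**

**Theorem 3.2.** *Assume (H1), that there is a loop, and that some $A_i$ is not deterministic. Then*

$$
\inf_\pi\limsup_{x\to\infty}\frac{\log\bar F_\pi(x)+\theta x}{\log^2x}\le\kappa_2=\frac{\log\psi(\theta)}{2\log(1/q)}\left(\frac1{\log\nu}+\frac1{\log(1/h)}\right),
$$

*where the last term is omitted if $h\le0$. If the routing is irreducible and (H2) holds, then $h>0$ and equality holds.*

**General routing.**

**Theorem 3.3.** *Assume (H1).*

*(a) If there is no loop, then $\log\bar F_{\rm opt}(x)=-\theta x+O(\log x)$.*

*(b) If there is a loop, and either the routing is irreducible or (H3) holds, then $\log\bar F_{\rm opt}(x)=-\theta x+\Theta(\log^2x)$.*

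The next two results cover the classical disciplines and the loads at which (H1) fails.

**Proposition 3.4.** *Assume (H1) and irreducible routing. If $\pi$ gives gated or exhaustive service at each queue, then $\liminf_{x\to\infty}x^{-1}\log\bar F_\pi(x)>-\theta$.*

**Proposition 3.5.** *If the routing is irreducible and (H1) fails, then $x^{-1}\log\bar F_{\rm opt}(x)\to-\theta_0$.*

The form of the constants has an informal explanation. On the way to a delay $x$, the system behaves like the tilted network, and each cycle made in this period multiplies the probability of the delay by $\psi(\theta)$. To get the last of $d$ customers out of the network takes about $\log d/\log(1/q)$ cycles. The server must do this each time the distance to the most endangered customer has shrunk by a factor $g$. Summing over $d=x,x/g,x/g^2,\dots$ gives $\kappa_1$. A policy that does not know $x$ must use the smaller ratio $\nu$. It must also clear the network repeatedly while the backlog builds up, which gives the second term of $\kappa_2$.

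### 3.2 The policies

Fix $\tau\in[\theta,\theta_0)$ and put $\omega=1-\theta/\tau$. Choose $C_0$ such that $\mathbb E_i[e^{\tau w}\psi(\tau)^L]\le e^{\tau C_0}$ for all $i$. The other parameters are a small $\varepsilon>0$ and large integers $K$ and $n_0>N$.

Customers are numbered and *admitted* in order of arrival. Those present but not yet admitted are *pending*. In a *cycle* the server goes once round from $Q_1$, serving the admitted customers at each queue exhaustively and ignoring the others. An admitted customer thus leaves during his $L$-th cycle.

**Forecast.** Let $v^{(l)}$ be the effective work of customer $l$ on arrival. If $f$ is the first pending customer at time $t$, put

$$
D=\max_{j\ge f:\ a_j\le t}\Big(t-a_j+\sum_{l=f}^jv^{(l)}\Big),\qquad H=D+\omega(x-D)^+ .
$$

The quantity $D$ forecasts the largest path time among the pending customers, and $H$ is the age that the policy tolerates. If $\tau=\theta$, then $H=D$ and the policy does not depend on $x$.

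**Rounds.** A round starts at $Q_1$ when no admitted customer is present and some customer is pending. If the system is empty, the server waits.

If fewer than $n_0$ customers are pending, the round is *short*. All of them are admitted, and the server makes cycles until they have left.

Otherwise the round is *full*. There is a review at its start and after every $K$ cycles. Let $m$ be the first customer of the round, $f$ the first customer not yet admitted, and $Y$ the number of admitted customers present. At a review at time $t$, compute

$$
k=\min\left\{\text{number pending},\ \Big\lfloor\frac{H-(t-a_m)}{C_0}\Big\rfloor-Y\right\},
$$

with $k=0$ if nobody is pending. Then act as follows.

1. At the first review, admit $\max(k,n_0)$ customers.
2. At a later review, admit $k$ customers if $k\ge\max(n_0,\varepsilon(f-m))$.
3. Otherwise *close* the round: hold no more reviews, and make cycles until all admitted customers have left.

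These policies give the upper bounds above, with $\tau$ close to $\theta_0$ for Theorem 3.1 and $\tau=\theta$ for Theorem 3.2.

### 3.3 Heavy traffic

As in [4], let $A_i=\hat A_i/\rho$, where the $\hat A_i$ have rates $\hat\lambda_i$ and correspond to load one. Put

$$
\sigma_A^2=\sum_i\hat\lambda_i^3\,\mathbb E_i[w]^2\operatorname{Var}[\hat A_i],\qquad \sigma^2=\sigma_A^2+\sum_i\hat\lambda_i\operatorname{Var}_i[w].
$$

Then $\sigma^2$ is the variance parameter of [4]. It is positive whenever there is a loop.

**Proposition 3.6.** *If $\sigma^2>0$, then (H1)–(H3) hold for all $\rho<1$ close enough to one. For irreducible routing, define $\hat q$ by $\operatorname{sp}\mathbf M(0,1/\hat q)=1$. Then, as $\rho\uparrow1$,*

$$
\kappa_1\to\frac{r}{\sigma^2\log(1/\hat q)},\qquad\text{and, if }\sigma_A^2>0,\qquad(1-\rho)\kappa_2\to\frac{r}{\sigma_A^2\log(1/\hat q)} .
$$

**Proof.** We have $\Psi(t)=\rho G(t)-t$, where $G$ does not depend on $\rho$. The function $G$ is twice continuously differentiable on $[0,\theta_0)$, with $G'(0)=1$ and $G''(0)=\sigma^2$. Hence (H1) holds near $\rho=1$, and

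$$
\theta\sim2(1-\rho)/\sigma^2,\qquad\rho^*-1=\rho G'(\theta)-1\sim1-\rho .
$$

With $u_i=\theta v_i$,

$$
\nu-1=\theta^{-1}\sum_i\big(u_i\eta_i'(u_i)-\eta_i(u_i)\big)=\tfrac12\theta\sigma_A^2+o(\theta).
$$

The left sides of (H2) and (H3) tend to $\mathbb E[B_i]$ and $\hat\lambda_i\mathbb E[B_i]$, and the right sides tend to zero. Finally, $\log\psi(\theta)\sim r\theta$, $q\to\hat q$ and $\log g\sim1-\rho$. If $\sigma_A^2>0$, then also $\log(1/h)\sim(1-\rho)^2\sigma_A^2/\sigma^2$. Substitution gives the limits. □

## 4 Example: two queues with rework

Take two queues with Poisson arrivals and exponential service times of mean one. Let the total switch-over time be the constant $1$. A served customer joins the other queue with probability $1/2$ and otherwise leaves. Then $w$ is exponential with mean two, and

$$
\theta=\frac{1-\rho}2,\qquad\rho^*=\frac1\rho,\qquad\nu=\frac{\log(1/\rho)}{1-\rho},\qquad q=\frac1{(1+\rho)^2}.
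$$

The rate $\theta_0\approx0.392$ solves $e^{t/2}=2(1-t)$. Conditions (H1) and (H2) both hold exactly when $\rho>1/e$, so the sharp results apply well outside heavy traffic. At $\rho=0.8$ we obtain $\theta=0.1$, $\kappa_1\approx0.22$ and $\kappa_2\approx1.84$.

## 5 Conclusions and suggestions for further research

At high loads, feedback and switch-over times together multiply the best achievable path-time tail by $\exp(\Theta(\log^2x))$. For irreducible routing we have found the constant, both with and without knowledge of the threshold.

The exact constant remains open for reducible routing and when (H2) fails. In the latter case it may pay to serve recent customers early, in order to learn their remaining work. It would also be interesting to know the optimal tail when routes are announced on arrival.

# Appendix

## A Preliminaries

The results do not depend on the time unit, so under (H1) we take $\sum_i\lambda_i^*=1$. For an interval $I$, let $\mathcal N_i(I)$ be the number of arrivals of stream $i$ in $I$. Let $\mathcal N(I)$ be the total number of arrivals in $I$, and $V(I)$ their total service time. The letters $c,C$ denote positive constants that do not depend on $x$ and may change from line to line.

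For $u>0$, $s\ge0$ and any stopping time $t$,

$$
\mathbb E\big[e^{u\mathcal N_i(t,t+s]}\mid\text{history up to }t\big]\le C(u)\,e^{\eta_i(u)s}. \tag{A.1}
$$

Indeed, the count is at most one plus that of a fresh renewal process with epochs $S_n$. We have $e^{un}\mathbb P(S_n\le s)=\tilde{\mathbb E}[e^{\eta_i(u)S_n};S_n\le s]$, where the tilde means that each interarrival time is weighted by $e^{u-\eta_i(u)A_i}$. Now sum over $n$, and use that a renewal measure is bounded on unit intervals. The bound also holds given the time of the first arrival after $t$. It can therefore be multiplied over the streams and over consecutive intervals.

**Lemma A.1.** *(a) Assume (H1). If $q<q'<1$ and $1\le\zeta<1/q'$, then $\mathbb E_i^*[\zeta^{(L-\ell)^+}]\le1+Cq'^{\,\ell}$ for all $\ell\ge0$.*

*(b) Assume (H1) and irreducible routing. Then $\mathbb P_i^*(L>k)\ge cq^k$ for all integers $k\ge0$.*

*(c) Assume irreducible routing and let $\tau>\theta_0$. Under every policy, given the history at a customer's arrival or at a service completion before his departure, he stays more than $y\ge0$ further time units with probability at least $ce^{-\tau y}$.*

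**Proof.** Markov's inequality gives $\mathbb P_i^*(L>k)\le Cq'^{\,k}$, and (a) follows by summation.

Suppose that $\mathbf M=\mathbf M(t,\zeta)$ is irreducible with spectral radius one, and let $\mathbf u>0$ be its Perron vector. Under $\tilde{\mathbb P}$, let a customer move forever with transition probabilities $\mathbf M_{i,j}\mathbf u_j/\mathbf u_i$, and weight his service times by $e^{tB_i}/\mathbb E[e^{tB_i}]$. Let $w_n$ and $k_n$ be his service time and his number of backward moves in the first $n$ steps. On the event that he makes $n$ internal moves, the original law of these steps has density at least $ce^{-tw_n}\zeta^{-k_n}$ with respect to $\tilde{\mathbb P}$.

For (b), use (2.1) to take $(t,\zeta)=(\theta,1/q)$, and stop at the $k$-th backward move. This gives $\mathbb E_i[e^{\theta w};L>k]\ge cq^k$.

For (c), a customer with $k$ backward moves ahead cannot leave before the server has made $N(k-1)$ further moves. So he stays at least $w_n+Z_{(k_n-1)^+}$, where $Z_k$ is an independent sum of $k$ copies of $R$. Take $(t,\zeta)=(\theta_0,\psi(\theta_0))$, and also weight each copy by $e^{\theta_0R}/\psi(\theta_0)$. The density is now at least $ce^{-\theta_0(w_n+Z_{k_n})}$. Under $\tilde{\mathbb P}$, both $(w_n+Z_{k_n})/n$ and $(w_n+Z_{(k_n-1)^+})/n$ converge to the same constant $\mu_0\in(0,\infty)$. Taking $n=\lceil(1+\delta)y/\mu_0\rceil$ with $\delta>0$ small proves (c). □

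## B Proof of the upper bounds

We analyse the policy of Section 3.2, assuming $\omega>0$ or $\nu>1$. Fix $q'>q$ and $\beta>1$ with $\psi(\theta)^\beta q'<1$. We then choose, in this order, a small $\varepsilon$, a large $K$, a large auxiliary integer $L_0\ge N$, and a large $n_0$. None of them depends on $x$. In each full round,

$$
\#\text{cycles}\le K\cdot\#\text{admissions}+\max_{l\text{ in the round}}L_l, \tag{B.1}
$$

where an *admission* means the admission of one group.

**Step 1: Epochs are short.** An *epoch* runs from the start of a short round to the start of the next short round. Its customers are those who arrive after its start and no later than its end. They are served in its full rounds and in the following short round. Since $n_0>N$, every round that follows a waiting period of the server is short. At most $\mathcal N(0,t]$ epochs start by time $t$. Hence $\bar F_\pi(x)\le\Pi$, where $\Pi$ is any deterministic bound on the expected number of late customers of an epoch, given the history at its start.

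Condition on that history and let the epoch start at time $0$. Number its customers $1,2,\dots$, and put $a_0=0$. Let $\Delta$ be the length of the opening short round, so that $\mathbb E[e^{\theta\Delta}]\le C$. Let $Z_n$ be the switch-over time in the next $n$ cycles. The variable $\Delta$, the sequence $(Z_n)$, and the arrivals after time $0$ with their itineraries are mutually independent.

Every admission in a full round contains at least $n_0$ customers. By (B.1), the number of cycles in full rounds that begin before any customer arriving after time $s$ is admitted is at most

$$
n(s)=\Big\lfloor\sum_{0<a_l\le s}\Big(\frac{K+L_0}{n_0}+(L_l-L_0)^+\Big)\Big\rfloor .
$$

Let $0<\vartheta<\theta_0$ satisfy $\Psi(\vartheta)<0$, for instance $\vartheta=\theta/2$. As first $L_0$ and then $n_0$ grow,

$$
\mathbb E_i\big[e^{\vartheta w}\psi(\vartheta)^{(K+L_0)/n_0+(L-L_0)^+}\big]
$$

becomes arbitrarily close to $\mathbb E_i[e^{\vartheta w}]$. For large parameters, (A.1) therefore gives

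$$
\mathbb E\big[e^{\vartheta(\Delta+V(0,s]+Z_{n(s)}-s)}\big]\le Ce^{-cs}. \tag{B.2}
$$

Let $t_{\rm end}$ be the end of the last round of the epoch. If $t_{\rm end}>s$, the server is busy throughout $(0,s]$, and the exponent in (B.2) is nonnegative. So $t_{\rm end}$ has an exponentially bounded tail. By (A.1), so has the number of customers of the epoch, which is at most $\mathcal N(0,t_{\rm end}]+N$.

Put $X=\lceil C_1x\rceil$ with $C_1$ large. The event that $t_{\rm end}$ or the number of customers exceeds $X$ then contributes at most $Ce^{-\theta x}$ to $\Pi$.

**Step 2: From late customers to forecasts.** Consider an admission at time $t$ in a round with first customer $m$. Let $Y^+$ be the number of admitted customers present just after it. The rules of the policy give

$$
t-a_m+C_0Y^+\le H+C_0n_0 .
$$

For the first admission of a round this uses $t-a_m\le D\le H$.

Let $\Phi$ be the remaining service time of these $Y^+$ customers plus the switch-over time of the next $\sum L$ cycles, where the sum is over their remaining itineraries. Given the history, $\mathbb E[e^{\tau\Phi}]\le e^{\tau C_0Y^+}$. If this is the last admission of the round and the round contains a late customer, then $t+\Phi-a_m>x$. When $D\le x$, this inequality has conditional probability at most

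$$
Ce^{\tau(H-x)}=Ce^{\theta(D-x)} .
$$

Call an admission of customers of the epoch *relevant* if it meets the following conditions:

- it occurs by time $X$, and at most $X$ customers have arrived since time $0$;
- the server has not waited since time $0$;
- no earlier admission of customers of the epoch had $D>x$.

A relevant admission with $D>x$ has $e^{\theta(D-x)}\ge1$. A short round that follows a waiting period contains a late customer with probability at most $Ce^{-\theta x}$. Hence the expected number of late customers is at most

$$
CXe^{-\theta x}\Big(1+\mathbb E\sum_{\text{relevant}}e^{\theta D}\Big). \tag{B.3}
$$

At a relevant admission, let $f$ be the first pending customer, and $n$ the number of cycles since the opening short round ended. The itineraries of pending customers are unobserved, so

$$
e^{\theta D}\le\sum_{j\ge f:\ a_j\le t}\mathbb E\big[e^{\theta(t-a_j+w_f+\dots+w_j)}\mid\text{history}\big],\qquad t\le\Delta+\sum_{l<f}w_l+Z_n .
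$$

Put $s=\lceil a_j\rceil$. Let $J$ be the first customer of the preceding full round of the epoch, or $J=1$ if there is none. The expectation in (B.3) is thus at most a sum of $X^4$ terms

$$
e^\theta\,\mathbb E\big[e^{\theta(\Delta+V(0,s]-s+Z_n)};\ \mathcal A\big], \tag{B.4}
$$

where $\mathcal A$ is the event that there is a relevant admission with the given values of $f,j,s,J$. On $\mathcal A$, if $J>1$, customer $J$ had age at most $x$ when his round began, because $D\le x$ at that moment. We now fix one term (B.4). Only $s$ and $J$ matter below, and we reuse the letters $f$ and $j$.

**Step 3: Regularity of the input.** Define the measure $\mu(\cdot)=\mathbb E[e^{\theta(V(0,s]-s)};\,\cdot\,]$. By (A.1) and $\Psi(\theta)=0$, its mass is at most $C$. Under $\mu$, given the arrivals, the itineraries of the customers arriving in $(0,s]$ are independent and have the starred laws.

Choose $K$ with $\sum_i\lambda_i^*\mathbb E_i^*[1+w;L>K]<\varepsilon/2$. Let $\Xi$ be the least integer $z\ge0$ such that, for all $0\le j<j'\le\mathcal N(0,s]$,

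$$
\begin{aligned}
|a_{j'}-a_j-(j'-j)|&\le\varepsilon(j'-j)+z,&\quad\textstyle\sum w_l1\{L_l\le K\}&\ge(\rho^*-\varepsilon)(j'-j)-z,\\
\textstyle\sum1\{L_l>K\}&\le\varepsilon(j'-j)+z,&\quad\textstyle\sum v^{(l)}&\ge(\nu-\varepsilon)(j'-j)-z .
\end{aligned} \tag{B.5}
$$

The sums run over the customers $l$ with $j\le l<j'$. We claim that

$$
\mu(\Xi\ge z)\le Cs^2e^{-cz}, \tag{B.6}
$$

where $c$ depends on $\varepsilon$ and $K$ but not on $L_0$ or $n_0$.

Let $y_l$ be one of $1$, $v^{(l)}$, $w_l1\{L_l\le K\}$ and $1\{L_l>K\}$, and put $y^*=\sum_i\lambda_i^*\mathbb E_i^*[y]$. For an interval $I\subset(0,s]$, apply (A.1) before, within and after $I$. For small real $\delta$ this gives

$$
\int e^{\delta\sum_{a_l\in I}y_l}\,d\mu\le C\exp\Big(|I|\Big(\sum_i\eta_i\big(\log\mathbb E_i[e^{\theta w+\delta y}]\big)-\theta\Big)\Big)=Ce^{|I|(\delta y^*+o(\delta))}.
$$

For any $\varepsilon'>0$, Chernoff's bound now shows that the event $|\sum_{a_l\in I}y_l-y^*|I||>\varepsilon'|I|+z$ has measure at most $Ce^{-cz}$. Take a union bound over the intervals with integer endpoints. Since $y_l\ge0$, this controls all intervals. The customers $j\le l<j'$ include all who arrive in $(a_j,a_{j'})$, and they all arrive in $[a_j,a_{j'}]$. The case $y_l=1$ compares $a_{j'}-a_j$ with $j'-j$. Taking $\varepsilon'$ small gives (B.6).

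**Step 4: Counting the cycles.** This step is deterministic. Work on $\mathcal A\cap\{\Xi=z\}$ and put $z'=z+n_0$. The constants in $O(\cdot)$ depend only on the network and on $\tau$.

Call a customer $l<J$ *outer* if $\min(l,J-l)\le z'/\varepsilon$. A full round before that of $J$ is *inner* if it contains no outer customers, and *outer* if it contains only outer customers. At most two of these rounds are neither. Define

$$
d(f)=\min\{J-f,(\rho^*-1)f\},\qquad u(f)=\omega(\rho^*-1)(J-f)+(1-\omega)(\nu-1)d(f).
$$

Then $u(f)\ge(g_\tau-1)d(f)$, where $g_\tau=\rho^*-(\rho^*-\nu)\theta/\tau>1$.

Consider a review at time $t$ in an inner round, with $m,f,Y$ as in Section 3.2. Here $z'=O(\varepsilon d(f))$. All customers $l<f$ with $L_l\le K$ have left, so (B.5) gives

$$
t\ge(\rho^*-\varepsilon)f-z,\qquad Y\le\varepsilon(f-m)+z .
$$

Let $j$ be the last of the customers $1,\dots,J$ to have arrived by time $t$. Either $j=J$, or $t<a_{j+1}\le(1+\varepsilon)(j+1)+z$. In both cases

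$$
\text{number pending}\ \ge\ j-f\ \ge\ (1-O(\varepsilon))d(f). \tag{B.7}
$$

Using this $j$ in the definition of $D$,

$$
D-(t-a_m)\ge(\nu-1-2\varepsilon)(j-f)-(1+\varepsilon)(f-m)-2z .
$$

The round of $J$ begins no earlier than $t+\sum_{f\le l<J}w_l$, and $J$ then has age at most $x$. Therefore

$$
x-(t-a_m)\ge(\rho^*-1-2\varepsilon)(J-f)-(1+\varepsilon)(f-m)-2z .
$$

Since $H\ge\omega x+(1-\omega)D$, we conclude that

$$
H-(t-a_m)\ge(1-O(\varepsilon))u(f)-(1+\varepsilon)(f-m). \tag{B.8}
$$

*Size of an inner round.* Suppose that the round is closed at this review. One possibility is that fewer than $\max(n_0,\varepsilon(f-m))$ customers are pending. Then (B.7) gives $f-m\ge d(f)/(2\varepsilon)$. For small $\varepsilon$ this forces $d(f)=J-f$, and hence $f-m\ge u(f)$. The other possibility is that $H-(t-a_m)\le O(\varepsilon(f-m)+z')$, and then (B.8) applies. In both cases

$$
f-m\ge(1-O(\varepsilon))u(f).
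$$

Every inner round $\{m,\dots,f-1\}$ therefore falls under one of three cases.

1. If $d(f)=J-f$, then $J-m\ge(g_\tau-O(\varepsilon))(J-f)$.
2. If $d(f)<J-f$ and $\omega=0$, then $m\le(h^++O(\varepsilon))f$.
3. If $d(f)<J-f$ and $\omega>0$, then $f<J/\rho^*$ and so $f-m\ge cJ$. This happens $O(1)$ times.

In particular there are $O(\log X)$ inner rounds. Numbers in $[1,X]$ whose successive ratios are at least $b>1$ have logarithms that sum to at most $\log^2X/(2\log b)+\log X$. Hence

$$
\sum_{\text{inner rounds}}\log\min(f,J-m)\le\tfrac12\Gamma_\varepsilon\log^2X+C\log X . \tag{B.9}
$$

As $\varepsilon\downarrow0$, the constant $\Gamma_\varepsilon$ tends to $1/\log g_\tau$ if $\omega>0$, and to $1/\log\nu+1/\log(1/h^+)$ if $\omega=0$.

*Number of admissions.* At the first review of an inner round, $f=m$ and $Y=0$. By (B.7) and (B.8), at least $cd(m)$ customers are admitted. The final size of the round is at most $\min(f,J-m)\le C(f/m)d(m)$. Each further admission multiplies the size by at least $1+\varepsilon$. So the round has at most $C(1+\log(f/m))$ admissions, and all inner rounds together have at most $C\log X$.

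The outer rounds together have at most $2z'/(\varepsilon n_0)$ admissions. At most four rounds remain: two mixed ones, the round of $J$, and the current round. By the same geometric growth, each has at most $C\log X$ admissions.

*Total.* Define deterministic thresholds

$$
\ell_l=\begin{cases}L_0,&l\text{ outer},\\ \log\min(l,J-l)/\log(1/q'),&l<J\text{ not outer},\\ \log X/\log(1/q'),&l\ge J.\end{cases}
$$

Put $\Sigma_z=\sum(L_l-\ell_l)^+$, summed over $l\le\min(X,\mathcal N(0,s])$. In (B.1), bound $\max L_l$ by $\max\ell_l$ plus the round's share of $\Sigma_z$. Together with (B.9), this gives

$$
n\le\bar n_z:=\frac{\Gamma_\varepsilon\log^2X}{2\log(1/q')}+C\log X+\frac{2(K+L_0)}{\varepsilon n_0}\,z+\Sigma_z . \tag{B.10}
$$

If there is no loop, take $\ell_l=L_0$ for all $l$ instead. The first and last terms of (B.10) then disappear.

**Step 5: Completing the upper bounds.** The bound $\bar n_z$ depends only on the arrivals and itineraries. By independence, (B.4) is at most

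$$
C\sum_{z\ge0}\int_{\{\Xi=z\}}\psi(\theta)^{\bar n_z}\,d\mu .
$$

Lemma A.1(a) gives

$$
\int\psi(\theta)^{\beta\Sigma_z}\,d\mu\le C\exp\Big(C\sum_{l\le X}q'^{\,\ell_l}\Big)\le CX^C\exp\big(Cq'^{\,L_0}z'/\varepsilon\big),
$$

with constants that do not depend on $L_0$ or $n_0$. Apply Hölder's inequality and (B.6). The $z$-th term then contains the factor $e^{-c(1-1/\beta)z}$. Its other factors grow at an exponential rate in $z$ that is at most a constant times $(q'^{\,L_0}+(K+L_0)/n_0)/\varepsilon$. Choose $L_0$, and then $n_0$, so large that the series converges. By (B.3),

$$
\bar F_\pi(x)\le Cx^C\exp\Big(-\theta x+\frac{\Gamma_\varepsilon\log\psi(\theta)}{2\log(1/q')}\log^2x\Big),\qquad x\ge2 .
$$

Let $\varepsilon\downarrow0$ and $q'\downarrow q$. Letting $\tau\uparrow\theta_0$ gives the upper bounds in Theorems 3.1 and 3.3(b). Taking $\tau=\theta$ gives that in Theorem 3.2. Without a loop, any $\tau\in(\theta,\theta_0)$ gives the same estimate without the $\log^2x$ term, which is the upper bound in Theorem 3.3(a). □

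## C Proof of the lower bounds

In Steps 1–4 we assume (H1), (H2) and irreducible routing. Summing (H2) along a tilted itinerary gives $v_i>(\nu-1)\mathbb E_i^*[w]$. Hence $\nu>(\nu-1)\rho^*$, which means $h>0$. Since $\rho^*\ge\nu$, it also gives $\nu<2$.

We treat two cases together, each with a cost $\chi$ per customer.

- *Case 1 (Theorem 3.1).* Let $\chi(T)=e^{\theta x}1\{T>x\}$. Fix $g'>g$ and then $\tau>\theta_0$ with $g_\tau<g'$. Put $\Gamma=1/\log g'$.
- *Case 2 (Theorem 3.2).* Let $\chi(T)=e^{\theta\min(T,x)}$ and $\tau=\theta$, so that $g_\tau=\nu$. Fix $g'>\nu$ and $h'\in(0,h)$. Put $\Gamma=1/\log g'+1/\log(1/h')$.

Here $g_\tau=\rho^*-(\rho^*-\nu)\theta/\tau$, as before. Suppose that, at a service completion, a customer has age $\alpha\le x$ and has not left. In both cases,

$$
\mathbb E[\chi(T)\mid\text{history}]\ge c\,e^{\theta\alpha-(\tau-\theta)(x-\alpha)}. \tag{C.1}
$$

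In Case 2 this is immediate, and in Case 1 it is Lemma A.1(c). The proof of that lemma does not involve the arrivals. So (C.1) remains true when future arrival times are added to the history, also for negative $\alpha$.

Fix a policy and an integer time, which we relabel as $0$. All estimates below are uniform in both choices.

**Step 1: The change of measure.** Fix a small $\delta>0$. An integer $S$ of order $x$ will be chosen below, and the customers arriving in $(0,S]$ are *marked*. We use two kinds of cut-off times, each with a scale $d$.

- The *final* cut-offs are $S-d$, for those $d=x^{1-\delta}g'^{-j}$, $j\ge0$, that are at least $x^\delta$.
- In Case 2 there are also *initial* cut-offs $d$, for those $d=x^{1-\delta}h'^{\,j}$, $j\ge0$, that are at least $x^\delta$.

List all cut-offs as $s_0<\dots<s_I$, with scales $d_0,\dots,d_I$. For $k\ge1$ and large $x$, we have $S-s_{k-1}\ge g'd_k$ if $s_k$ is final, and $s_{k-1}=h'd_k$ if $s_k$ is initial. Put

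$$
\ell_k=\Big\lfloor\frac{(1-\delta)\log d_k}{\log(1/q)}\Big\rfloor,\qquad n=\sum_{k=0}^I(\ell_k-1)\sim(1-\delta)(1-2\delta)\frac{\Gamma\log^2x}{2\log(1/q)} . \tag{C.2}
$$

Note that $n$ does not depend on $S$.

Read the switch-over times that begin after time $0$ from fresh sequences, one for each queue. Let $Z_n$ be the sum of the first $n$ terms of all these sequences. Under $\mathbb P^*$, weight each of these terms by $e^{\theta R_i}/\mathbb E[e^{\theta R_i}]$. Give the starred laws to the marked itineraries and to the interarrival times that begin in $(0,S]$. Leave everything else unchanged.

Let $\xi$ be the first time by which every stream has had an arrival after time $0$. Its mean is bounded, by Lorden's inequality [1]. So $\mathbb P^*(\xi\le\xi_0)\ge1/2$ for a constant $\xi_0$.

Suppose for a moment that $S=\infty$. With probability tending to one, $Z_n\le C\log^2x$, and the first integer $s$ with $V(0,s]+Z_n-s>x$ lies between $x/(2(\rho^*-1))$ and $2x/(\rho^*-1)$. This follows from the law of large numbers. With probability tending to one, all increments $V(s-1,s]$ up to that time are also at most $C\log x$, because they have a bounded exponential moment. By the pigeonhole principle, there is an integer $S$ in this range for which the event

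$$
G=\{\xi\le\xi_0,\quad Z_n\le C\log^2x,\quad x<V(0,S]+Z_n-S\le x+C\log x\}
$$

has probability at least $c/x$. Stopping the tilt at $S$ does not change this probability. We fix this $S$.

For $t\le S$, the interarrival times of one stream that begin in $(0,t]$ have total length at least $t-\xi$. Also $\sum_i\eta_i(\theta v_i)=\theta$. Together these interarrival times therefore contribute at least

$$
\exp\Big(\theta(t-\xi)-\theta\sum_{0<a_l\le t}v^{(l)}\Big) \tag{C.3}
$$

to $d\mathbb P/d\mathbb P^*$. Multiplying by the factors of the itineraries and switch-over times gives, on $G$,

$$
\frac{d\mathbb P}{d\mathbb P^*}\ge e^{-\theta(V(0,S]+Z_n-S+\xi)}\psi(\theta)^n\ge x^{-C}e^{-\theta x}\psi(\theta)^n . \tag{C.4}
$$

**Step 2: Negligible events.** Fix a small $\varepsilon>0$ and a cut-off $s=s_k$ with scale $d=d_k$. A marked customer is *old* if he arrives by time $s$, and *new* otherwise. Let $t_k$ be the departure epoch at which the number of old customers who have not left drops to $\lfloor\varepsilon d\rfloor$. Put $t_k=\infty$ if there is no such epoch.

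Let $\bar t=S$ if $s$ is final, and $\bar t=\min(\max(t_k,s),S)$ if $s$ is initial. Let $\mathcal G_k$ be the history up to $t_k$ together with the interarrival times that begin by $\bar t$. Under $\mathbb P^*$, given $\mathcal G_k$, the remaining itineraries of the marked customers are independent and have the starred laws.

Let $U=U_{\rm old}+U_{\rm new}$ be the service given to marked customers by time $t_k$, so that $U\le t_k$. Let $W$ be the total effective work, at time $t_k$, of the marked customers who arrive by $\bar t$. A customer who has yet to arrive is counted at his entry queue.

Call an event *negligible* if its intersection with $\{\xi\le\xi_0\}$ has $\mathbb P^*$-probability $O(e^{-x^c})$. Outside a negligible event, the following statements hold for every $k$.

(a) There are more than $\varepsilon d$ old customers, and $|V(0,s]-\rho^*s|\le\varepsilon s$. For all $t\in[s,S]$,

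$$
V(s,t]\le(\rho^*+\varepsilon)(t-s)+\varepsilon d,\qquad\sum_{s<a_l\le t}v^{(l)}\le(\nu+\varepsilon)(t-s)+\varepsilon d .
$$

(b) If $t_k<\infty$, the old customers remaining at $t_k$ need $O(\varepsilon d)$ further service in total. One of them has at least $\ell_k$ backward moves ahead.

(c) If $t_k<\infty$, the services of new customers up to $t_k$ have changed their total effective work by at most $\varepsilon d-(\nu-1+\varepsilon)U_{\rm new}$.

Part (a) and the first claim in (b) are Chernoff bounds, using $d\ge x^\delta$. By Lemma A.1(b), the second claim in (b) fails with probability at most $(1-cd^{\delta-1})^{\lfloor\varepsilon d\rfloor}$.

For (c), add $(\nu-1+\varepsilon)$ times the service given to new customers to the change in their effective work. By (H2), for small $\varepsilon$, each service of a new customer changes this sum by an amount with negative conditional mean. The increment has one of $N$ laws, each with an exponential moment. So the exponential of a small multiple of the sum is a supermartingale, and the sum ever exceeds $\varepsilon d$ with probability at most $e^{-cd}$.

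Let $G'$ be the part of $G$ on which (a)–(c) hold. Then $\mathbb P^*(G')\ge c/x$. On $G'$, if $t_k<\infty$,

$$
W\le(\nu+\varepsilon)(\bar t-s)-(\nu-1+\varepsilon)U_{\rm new}+O(\varepsilon d). \tag{C.5}
$$

**Step 3: The cost of leaving a customer behind.** Let $\Lambda_k$ be the density of $\mathbb P$ with respect to $\mathbb P^*$ on $\mathcal G_k$. A marked service of length $b$ at $Q_i$, followed by a move to $Q_j$, contributes $e^{-\theta(b+v_j-v_i)}$. The completed switch-over times contribute at least $e^{-\theta Z_n}$. Combining these factors with (C.3) gives, on $G$,

$$
\log\Lambda_k\ge-\theta(U-\bar t+W)-C\log^2x . \tag{C.6}
$$

For $k\ge1$, a *straggler* is a marked customer who arrives by $s_{k-1}$ and has not left at $t_k$. We claim that on $G'$, if $t_k<\infty$ and there is a straggler of age $\alpha\le x$ at that time, then

$$
\Lambda_k\,\mathbb E\Big[\sum_{\text{marked}}\chi(T_l)\,\Big|\,\mathcal G_k\Big]\ge e^{cx^\delta}. \tag{C.7}
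$$

*Suppose that $s$ is final.* Then $\alpha\ge U-S+g'd$, and (C.5) gives $W\le(\nu+O(\varepsilon))d$. By (C.6),

$$
\log\Lambda_k+\theta\alpha\ge\theta(g'-\nu-O(\varepsilon))d .
$$

By (a) and (b), $V(0,S]-U\le(\rho^*+O(\varepsilon))d$. Since $x+S<V(0,S]+Z_n$ on $G$,

$$
x-\alpha\le(\rho^*-g'+O(\varepsilon))d . \tag{C.8}
$$

By (C.1), the logarithm of the left side of (C.7) is therefore at least

$$
\big(\theta(g'-\nu)-(\tau-\theta)(\rho^*-g')-O(\varepsilon)\big)d=\big(\tau(g'-g_\tau)-O(\varepsilon)\big)d .
$$

This proves (C.7) for small $\varepsilon$.

*Suppose that $s=d$ is initial.* We are then in Case 2. By (a) and (b), $U_{\rm old}=(\rho^*+O(\varepsilon))d$. Thus $t_k>s$ and $\bar t\le t_k$. With $\nu'=\nu+\varepsilon\in(1,2)$, inequality (C.5) gives

$$
U-\bar t+W\le(2-\nu')U+(\nu'-1)\bar t-\nu'd+(\nu'-1)U_{\rm old}+O(\varepsilon d)\le t_k-hd+O(\varepsilon d).
$$

On the other hand, $\alpha\ge t_k-h'd$. Hence $\log\Lambda_k+\theta\alpha\ge\theta(h-h'-O(\varepsilon))d$, and (C.7) follows from (C.1).

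**Step 4: Proving Theorems 3.1 and 3.2.** Suppose that $G'$ occurs and no marked customer is late. Then every $t_k$ is finite. We show that there is a straggler for some $k$.

Assume that there is none. For each $k$, consider the interval from $t_k$ until the last marked customer arriving by $s_k$ has left. These intervals are then disjoint. By (b), the server makes at least $N(\ell_k-1)$ moves in the $k$-th interval. So it makes at least $Nn$ moves before the last marked customer leaves. That departure occurs no earlier than $V(0,S]+Z_n>S+x$. This customer is late, a contradiction.

Thus $G'$ is covered by $I+1=O(\log x)$ events. One is that $G$ occurs and a marked customer is late. The others are the $\mathcal G_k$-measurable events (C.7), for $1\le k\le I$. One of them has $\mathbb P^*$-probability at least $x^{-2}$. Using (C.4) for the first event and (C.7) for the others, we get for large $x$

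$$
\mathbb E\sum_{0<a_l\le S}\chi(T_l)\ge x^{-C}\psi(\theta)^n .
$$

This holds for every integer starting time, with $S\le Cx$. Average over the starting times, noting that each customer is counted at most $Cx$ times.

In Case 1 we obtain $e^{\theta x}\bar F_\pi(x)\ge x^{-C}\psi(\theta)^n$, uniformly in $\pi$. Use (C.2), and let $\delta\downarrow0$ and $g'\downarrow g$. This completes the proof of Theorem 3.1.

In Case 2, the inequality $\chi(T)\le1+\sum_{j=0}^{\lfloor x\rfloor}e^{\theta(j+1)}1\{T>j\}$ gives

$$
1+\sum_{j=0}^{\lfloor x\rfloor}e^{\theta(j+1)}\bar F_\pi(j)\ge x^{-C}\psi(\theta)^n .
$$

Suppose that the upper limit in Theorem 3.2 were below some $\kappa\in(0,\kappa_2)$ for this policy. The left side would then be at most $Cxe^{\kappa\log^2x}$. This contradicts (C.2) when $\delta$, $g'-\nu$ and $h-h'$ are small. Theorem 3.2 follows. □

**Step 5: Proving Theorem 3.3.** We now assume only (H1) and use the cost of Case 1.

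For part (a), take $n=0$ and no cut-offs. On $G$ the last marked customer to leave is late. So (C.4) and the averaging in Step 4 give $\bar F_\pi(x)\ge x^{-C}e^{-\theta x}$.

For part (b), use only final cut-offs, with $g'>\rho^*$. Inequality (C.8) relies only on (a) and the first claim in (b) of Step 2. It now shows that every straggler is late. For irreducible routing, Step 4 therefore applies without (c) or (H2), and $n\ge c\log^2x$.

For general routing with a loop, assume (H3). Choose $i\in\mathcal I$ from which a loop can be reached. Following a fixed route to the loop and then around it shows that $\mathbb P_i^*(L>k)\ge cq_1^k$ for some $q_1\in(0,1)$. Take $g'>\rho^*$ so large that

$$
\lambda_i^*b_i^*(1-1/g')>\rho^*-1 .
$$

Define $\ell_k$ with $q_1$ in place of $q$. Let $n$ be the sum of $\ell_k-1$ over the even $k\le I-2$, which is still of order $\log^2x$.

Suppose that $G$, (a) and the first claim in (b) hold, and that no marked customer is late. An old customer remaining at $t_k$ has age at least

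$$
U-s_k\ge x-(\rho^*-1+O(\varepsilon))d_k+U_{\rm new}.
$$

Hence $U_{\rm new}\le(\rho^*-1+O(\varepsilon))d_k$. The successive service times of new customers at $Q_i$ are independent with mean $b_i^*$. Outside a negligible event, at most $(\rho^*-1+O(\varepsilon))d_k/b_i^*$ of them are therefore completed by $t_k$. Outside another, stream $i$ brings at least $(\lambda_i^*(1-1/g')-\varepsilon)d_k$ customers in $(s_k,s_{k+1}]$.

For small $\varepsilon$, at least $cd_k$ of these customers have thus received no service by $t_k$. Outside a negligible event, one of them has $\ell_k$ backward moves ahead. He leaves by $t_{k+2}$, since there are no stragglers. Summing over even $k$ shows that the server makes $Nn$ moves before the last marked customer leaves. This is the same contradiction as in Step 4.

So a marked customer is late on $G$, apart from a negligible event. Now (C.4) and averaging give $\bar F_\pi(x)\ge x^{-C}e^{-\theta x}\psi(\theta)^n$, uniformly in $\pi$. □

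## D Proofs of Propositions 3.4 and 3.5

**Gated and exhaustive service.** Use the measure $\mathbb P^*$ of Appendix C with $n=0$, and let $S\to\infty$. The following statements hold with probability tending to one.

We have $V(0,S]=\rho^*S+o(S)$. The epoch $t'$ at which $\lfloor\sqrt S\rfloor$ marked customers remain is at least $\rho^*S-o(S)$. One of these customers has three backward moves ahead. Before he leaves, the server therefore completes a cycle that begins after $t'$.

Under gated or exhaustive service, every customer arriving in $(S,(1+\rho^*)S/2]$ has received his first service by the end of that cycle. These services take at least $2c_1S$ time units, for a constant $c_1>0$. The last marked customer to leave thus has a path time above $(\rho^*-1+c_1)S$.

On this event, intersected with $\{\xi\le\xi_0\}$, the first inequality in (C.4) gives a density of at least $e^{-\theta(\rho^*-1)S-o(S)}$. Averaging over the starting times yields

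$$
\liminf_{x\to\infty}\frac{\log\bar F_\pi(x)}x\ge-\theta\,\frac{\rho^*-1}{\rho^*-1+c_1}>-\theta . \qquad\square
$$

**Loads at which (H1) fails.** The lower bound on $\bar F_{\rm opt}$ is Lemma A.1(c). For the upper bound, note that $\Psi<0$ on $(0,\theta_0)$. Fix $\vartheta$ in this interval. Use the policy of Section 3.2 with both $\theta$ and $\tau$ replaced by $\vartheta$, also in the definition of the effective work. Steps 1 and 2 of Appendix B apply with $\vartheta$ in place of $\theta$. In (B.4) we have $n\le n(s)$, so each term is bounded by (B.2). Hence $\bar F_\pi(x)\le Cx^Ce^{-\vartheta x}$. Letting $\vartheta\uparrow\theta_0$ completes the proof. □
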